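\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mD}{\mathfrak{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}

\title{The Optimal Rate of Local Methods for Total Generalized Variation with and without a Quadratic Perturbation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Total generalized variation (TGV) denoising becomes strongly convex when a term $\frac a2\|w\|_2^2$ in the auxiliary field is added. We determine how much this term reduces the cost of computing the denoised image. We consider all methods built from $k$ stencil sweeps, pointwise operations and arbitrary global scalars. They include accelerated primal-dual methods and augmented Lagrangian methods with Newton--Krylov solvers. For gray values in $[0,1]$, the usual weights and $0\le a\le1$, the optimal worst-case mean squared error is of exact order $1/(k(1+ak))$. Thus TGV denoising, unlike total variation denoising, cannot be accelerated within this class, and the quadratic term has the optimal trade-off between bias and speed. For signals we find the exact contrast at which the obstruction appears. For images of unrestricted contrast and $a=0$, the worst-case error does not tend to zero at all.
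\end{abstract}

\paragraph{Key words.} Total generalized variation, lower complexity bound, partial strong convexity, augmented Lagrangian method, local algorithm

\paragraph{AMS subject classifications.} 65K10, 90C60, 94A08

\section{Introduction}

Second-order total generalized variation \cite{BKP} balances first and second derivatives of an image $u$ through an auxiliary vector field $w$. The resulting problems are commonly solved by primal-dual \cite{CP} or preconditioned splitting methods \cite{BS}. For total variation denoising, strong convexity gives a squared error $O(1/k^2)$ after $k$ accelerated steps \cite{BT,CP}. The TGV objective is strongly convex in $u$ but not in $w$, so these results do not apply.

Two remedies have been proposed. Valkonen and Pock \cite{VP} asked whether the accelerated rate can be retained at least for the strongly convex variable, with TGV denoising as a leading example. They obtained the mixed rate $O(1/k^2)+O(1/k)$. Sun \cite{Sun} instead added $\frac a2\|w\|_2^2$ to the model. This permits full acceleration and makes the Newton systems of an augmented Lagrangian method (ALM) regular. The image quality reported there hardly changes even for $a=1$, and the term looks like a technical convenience. We ask whether it makes the image itself cheaper to compute, and by how much.

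The solvers in \cite{VP,Sun}, including the semismooth Newton method with BiCGSTAB, combine difference stencils, pointwise maps and scalars such as inner products. We therefore study all methods of this form. Lower bounds of orders $1/k$ for convex and $1/k^2$ for strongly convex problems are known for bilinear saddle-point problems \cite{OX} and for distributed optimization \cite{AS}. There the matrix or the objective is designed to be hard, and the bounds of order $1/k$ concern objective values or residuals. They leave open what happens for a fixed regularizer, when only the input image can be chosen and only the error in $u$ is measured.

We obtain the following results. First, for gray values in $[0,1]$, weights $\alpha_1<\min\{1/4,2\alpha_0\}$ and $0\le a\le 1$, the best mean squared error that $k$ sweeps can guarantee on all grids is of order
\[
\frac{1}{k(1+ak)}.
\]
At $a=0$ this answers the question of \cite{VP} negatively for these methods. It also shows that the perturbation of \cite{Sun} is an optimal substitute for TGV, and it bounds the inner work of the ALM from below. Second, the number $1/4$ is sharp for signals: for $\alpha_1\ge1/4$ the rate $1/k^2$ is attainable without perturbation. Third, if the gray values of an image are unrestricted and $\alpha_1<\alpha_0$, no local method converges uniformly for $a=0$, whereas the bound $O(1/(ak^2))$ persists for $a>0$.

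The upper bound in the first result follows Nesterov's smoothing idea \cite{Nes}, and the new part is the lower bound. Comparing nodes with identical neighborhoods is a classical device of distributed computing \cite{Ang,Lin}. Exact one-dimensional TGV solutions were constructed from dual variables in \cite{PB,PS}. The second result uses an energy flux argument of Saint-Venant type \cite{Tou}.

Section \ref{sec:model} introduces the model and the class of methods. Sections \ref{sec:upper} and \ref{sec:lower} prove the matching bounds. Section \ref{sec:contrast} treats small and unrestricted contrast, and section \ref{sec:end} concludes.

\section{Perturbed TGV and local methods}\label{sec:model}

Let $\Omega=\{1,\dots,N\}\times\{1,\dots,M\}$. The forward differences $\partial_x,\partial_y$ are set to zero in the last column and the last row, respectively. Thus $(\partial_x^*v)_{i,j}=v_{i-1,j}-v_{i,j}$, where $v_{0,j}$ and $v_{N,j}$ are read as zero, and likewise for $\partial_y^*$. As in \cite{Sun}, put $\nabla=(\partial_x,\partial_y)$ and
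\[
\mE w=\bigl(\partial_xw^1,\ \partial_yw^2,\ \tfrac12(\partial_yw^1+\partial_xw^2)\bigr),\qquad
\mE^*\mu=(\partial_x^*\mu^1+\partial_y^*\mu^3,\ \partial_x^*\mu^3+\partial_y^*\mu^2).
\]
Vectors carry the Euclidean norm, and triples carry the Frobenius norm $|\mu|^2=(\mu^1)^2+(\mu^2)^2+2(\mu^3)^2$. The norms $\|\cdot\|_p$ are the $\ell^p$ norms of these pointwise norms. We have $\|\nabla\|^2\le8$ and $\|\mE\|^2\le8$. Errors are measured by the mean square $\|v\|_\Omega^2:=\|v\|_2^2/(NM)$.

For weights $\alpha_0,\alpha_1>0$ and $a\ge0$, the denoising problem is
\begin{equation}\label{P}
\min_{u,w}\ \frac12\|u-f\|_2^2+\frac a2\|w\|_2^2+\alpha_1\|\nabla u-w\|_1+\alpha_0\|\mE w\|_1. \tag{P}
\end{equation}
It has a minimizer, whose first component $u_a(f)$ is unique. The case $a=0$ is TGV denoising. Let $\Sgn z$ be $\{z/|z|\}$ for $z\ne0$ and the closed unit ball for $z=0$. Then $(u,w)$ is a minimizer if and only if there are $\lambda,\mu$ with
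\begin{equation}\label{kkt}
u=f-\nabla^*\lambda,\quad aw=\lambda-\mE^*\mu,\quad
\lambda\in\alpha_1\Sgn(\nabla u-w),\quad \mu\in\alpha_0\Sgn(\mE w)
\end{equation}
at every pixel. The multipliers $\xi=(\lambda,\mu)$ minimize
\[
\mD_a(\xi):=\frac12\|f-\nabla^*\lambda\|_2^2+\frac1{2a}\|\lambda-\mE^*\mu\|_2^2
\quad\text{subject to}\quad \|\lambda\|_\infty\le\alpha_1,\ \|\mu\|_\infty\le\alpha_0 .
\]
For $a=0$ the second term is replaced by the constraint $\lambda=\mE^*\mu$. Expanding this quadratic at a minimizer $\xi^*$ gives, for feasible $\xi$,
\begin{equation}\label{gap}
\tfrac12\|f-\nabla^*\lambda-u_a(f)\|_2^2\le\mD_a(\xi)-\mD_a(\xi^*).
\end{equation}
Moreover, $\|\xi^*\|_\Omega^2\le\alpha_0^2+\alpha_1^2$.

Throughout, $k\ge1$ is an integer and $r:=\lceil4\alpha_0/\alpha_1\rceil$. The letters $c,C$ denote positive constants that depend only on $\alpha_0,\alpha_1$.

\begin{definition}
The \emph{$k$-patch} of $f$ at $p\in\Omega$ is $(f_{p+z})_{|z|_\infty\le k}$, with a blank symbol at positions outside $\Omega$. A field $v$ on $\Omega$ is \emph{$k$-local for $f$} if $v_p=v_q$ whenever the $k$-patches at $p$ and $q$ coincide. The space of $k$-local images is denoted by $\mL_k(f)$.
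\end{definition}

The image $f$ and all constant fields are local of radius zero. Applying the same map at every pixel to $k$-local fields gives a $k$-local field, however the map was chosen. A \emph{sweep}, meaning an application of $\nabla$, $\mE$ or their adjoints to the available fields, increases the radius by at most one. Hence every image produced with $k$ sweeps lies in $\mL_k(f)$, even if all step sizes are chosen with knowledge of the exact solution.

This covers the primal-dual iterations of \cite{CP,VP} for \eqref{P}, FISTA, nonlinear conjugate gradients and line searches, when started from $f$ and constant fields. It also covers the algorithm ALM-PDP of \cite{Sun}, with the initial residual as the shadow vector of BiCGSTAB. A product with its Schur complement takes two sweeps, a BiCGSTAB iteration takes four, and each Newton step takes a bounded number in addition. Fourier transforms, full multigrid and direct solvers are not local.

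\section{Accelerated dual method and upper bound}\label{sec:upper}

We first need a bound for $w$ that is independent of $a$ and of the grid.

\begin{lemma}\label{lem:w}
For $a\ge0$, every solution of \eqref{kkt} satisfies $\|u-f\|_\infty\le4\alpha_1$ and $\|w\|_\infty\le C(1+\|\nabla f\|_\infty)$.
\end{lemma}
\begin{proof}
The first bound follows from $u-f=-\nabla^*\lambda$. It gives $g:=\|\nabla u\|_\infty\le\|\nabla f\|_\infty+12\alpha_1$. Fix a pixel $q$, and put $\kappa=\alpha_1/(4\alpha_0)$ and $\eta_p=(1+\kappa)^{-|p-q|_1}$. Neighboring pixels satisfy $|\eta_{p'}-\eta_p|\le\kappa\eta_{p'}$. The discrete product rule therefore yields
\[
\|\mE(\eta w)-\eta\mE w\|_1\le2\kappa\|\eta w\|_1 .
\]
We test $aw-\lambda+\mE^*\mu=0$ with $\eta w$. Since $\langle\mu,\mE w\rangle\ge0$ pointwise, we get
\[
-\sum_p\eta_p\langle\lambda_p,w_p\rangle\le2\kappa\alpha_0\|\eta w\|_1=\frac{\alpha_1}2\|\eta w\|_1 .
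\]
On the other hand, $-\langle\lambda,w\rangle=\alpha_1|\nabla u-w|-\langle\lambda,\nabla u\rangle\ge\alpha_1(|w|-2g)$ pointwise. Hence $|w_q|\le\|\eta w\|_1\le4g\sum_p\eta_p\le4g(1+2/\kappa)^2$.
\end{proof}

\begin{lemma}\label{lem:bias}
If $f\in[0,1]^\Omega$ and $0\le a<b$, then $\|u_b(f)-u_a(f)\|_\Omega^2\le Cb$.
\end{lemma}
\begin{proof}
Subtract the two systems \eqref{kkt} and use the monotonicity of $\Sgn$. With $z=w_b-w_a$ this gives
\[
\|u_b-u_a\|_2^2\le-\langle bw_b-aw_a,z\rangle=-b\|z\|_2^2-(b-a)\langle w_a,z\rangle\le\frac b4\|w_a\|_2^2 .
\]
Now apply Lemma \ref{lem:w}.
\end{proof}

For $0<b\le1$ we use the following method. Perform $l=\lfloor(k-1)/2\rfloor$ steps of FISTA \cite{BT} for $\mD_b$, with $\xi^0=0$ and step size $(8+9/b)^{-1}$, and return
\[
v_{k,b}:=f-\nabla^*\lambda^l .
\]
The gradient of $\mD_b$ is $-(\nabla u-w,\mE w)$, where $u=f-\nabla^*\lambda$ and $w=(\lambda-\mE^*\mu)/b$. The projection onto the constraints is pointwise. Thus the method uses at most $2l+1\le k$ sweeps.

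\begin{proposition}\label{prop:upper}
For every $f\in\R^\Omega$ and $0<b\le1$,
\begin{equation}\label{fista}
\|v_{k,b}-u_b(f)\|_\Omega^2\le\frac{C}{bk^2}.
\end{equation}
If $f\in[0,1]^\Omega$, $0\le a\le1$ and $b=\max\{a,1/k\}$, then
\[
\|v_{k,b}-u_a(f)\|_\Omega^2\le\frac{C}{k(1+ak)} .
\]
\end{proposition}
\begin{proof}
The gradient of $\mD_b$ has Lipschitz constant at most $8+9/b$. For $l\ge1$, \cite[Theorem 4.4]{BT} states that
\[
\mD_b(\xi^l)-\mD_b(\xi^*)\le 2(8+9/b)\|\xi^*\|_2^2/(l+1)^2 .
\]
Since $l+1\ge k/2$, \eqref{gap} gives \eqref{fista}. For $l=0$ it follows from Lemma \ref{lem:w}. If $b=1/k>a$, Lemma \ref{lem:bias} adds an error $C/k=C/(bk^2)$. Finally, $bk^2\ge k(1+ak)/2$.
\end{proof}

\section{Lower bound for local methods}\label{sec:lower}

The following condition holds for both choices $(\alpha_0,\alpha_1)=(0.2,0.1)$ and $(0.1,0.05)$ used in \cite{Sun}.

\begin{assumption}\label{ass}
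The weights satisfy $\alpha_1<1/4$ and $\alpha_1<2\alpha_0$.
\end{assumption}

Consider fields that depend only on the column index $i$, and for which only the first components of $w,\lambda,\mu$ are nonzero. Away from the last column, \eqref{kkt} becomes
\begin{subequations}\label{one}
\begin{gather}
f_i=u_i+\lambda_{i-1}-\lambda_i,\label{one:a}\\
\mu_i=\mu_{i-1}+aw_i-\lambda_i,\label{one:b}\\
\lambda_i\in\alpha_1\Sgn h_i,\qquad \mu_i\in\alpha_0\Sgn(w_{i+1}-w_i),\label{one:c}
\end{gather}
\end{subequations}
where $h_i:=u_{i+1}-u_i-w_i$.

The hard image is a bar code. On bars of width one the signs of $h_i$ alternate, so a common shift of $w$ leaves $\sum|h_i|$ unchanged and does not affect $u$. Only the term $\frac a2\|w\|_2^2$ resists the shift. It becomes visible in $u$ on bars of width two, which may be far from the data that cause it.

Let $0\le a\le1$, $n=\lceil1+ak\rceil$ and $L=4k+3n$. Define $\varepsilon_1,\dots,\varepsilon_L\in\{1,0,-1\}$ by the word
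\[
(+\,-)^k\,(+\,0\,-)^n\,(+\,-)^k ,
\]
and put $s_i=\varepsilon_1+\dots+\varepsilon_{i-1}\in\{0,1\}$ for $1\le i\le L+1$. Finally, let
\[
\gamma=1-4\alpha_1,\qquad
\theta_0=\min\Bigl\{\frac{2\alpha_0-\alpha_1}{16},\ \frac{\alpha_1}2,\ \frac{\gamma}{2r+2}\Bigr\}.
\]

\begin{lemma}\label{lem:bar}
Under Assumption \ref{ass}, for each $\theta\in[0,\theta_0/n]$ there is a solution $(f,u,w,\lambda,\mu)$ of \eqref{one} on $\Z$ such that
\begin{itemize}
\item[(i)] $0\le f\le1$, and $f_i=s_i$ for $2\le i\le L$;
\item[(ii)] $f_i=u_i=1/2$ and $w_i=\lambda_i=\mu_i=0$ for $i\le-2r$ and for $i\ge L+2r+2$;
\item[(iii)] $u_i=1-\alpha_1-\theta/2$ and $u_{i+1}=1-\alpha_1+\theta/2$ whenever $\varepsilon_i=0$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $w_i=\theta$ for $-r<i\le L+r$, and $w_i=0$ otherwise. For $1\le i\le L$, put $\lambda_i=\alpha_1\varepsilon_i$ if $\varepsilon_i\ne0$ and $\lambda_i=-\theta/2$ if $\varepsilon_i=0$. Starting from $\mu_0=\alpha_1/2$, equation \eqref{one:b} gives
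\[
\mu_i=\alpha_1(\tfrac12-s_{i+1})+\theta\bigl(ai+\tfrac12\#\{j\le i:\varepsilon_j=0\}\bigr),\qquad 0\le i\le L .
\]
Since $aL+n/2\le8n$, we have $|\mu_i|\le\alpha_1/2+8\theta_0\le\alpha_0$.

Next set $\mu_{-r}=\alpha_0$, $\mu_{L+r}=-\alpha_0$, and $\mu_i=0$ for $i\le-2r$ and $i\ge L+2r$. Interpolate linearly in the four gaps. The only jumps of $w$ are $+\theta$ at $-r$ and $-\theta$ at $L+r$, so the second inclusion in \eqref{one:c} holds. For $i\notin\{1,\dots,L\}$ define $\lambda_i$ by \eqref{one:b}. Then $|\lambda_i|\le\theta+2\alpha_0/r\le\alpha_1$.

Now put
\[
u_i=\begin{cases}
\frac12+\sum_{j<i}w_j,& i\le1,\\
s_i+\lambda_i-\lambda_{i-1},&2\le i\le L,\\
\frac12-\sum_{j\ge i}w_j,& i\ge L+1,
\end{cases}
\]
and define $f$ by \eqref{one:a}. For $i\le1$ and $i\ge L+1$ we have $|f_i-\frac12|\le r\theta+2\alpha_1\le\frac12$. This proves (i). Properties (ii) and (iii) follow from the formulas.

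It remains to check the first inclusion in \eqref{one:c}. We have $h_i=0$ for $i\le0$ and $i>L$, and by (iii) also when $\varepsilon_i=0$. If $\varepsilon_i\ne0$, one of the pixels $i,i+1$ has $s=1$, and there $u\ge1-2\alpha_1=(1+\gamma)/2$. The other has $s=0$, and there $u\le\frac12+r\theta$. Hence $\varepsilon_ih_i\ge\gamma/2-(r+1)\theta\ge0$, as required.
\end{proof}

We can now show that Proposition \ref{prop:upper} is optimal.

\begin{theorem}\label{thm:lower}
Let Assumption \ref{ass} hold and $0\le a\le1$. On every grid with $N\ge Ck$ and $M\ge1$ there is an image $f\in[0,1]^\Omega$ such that
\[
\|v-u_a(f)\|_\Omega^2\ge\frac{c}{k(1+ak)}\qquad\text{for all }v\in\mL_k(f).
\]
\end{theorem}
\begin{proof}
Restrict the solutions of Lemma \ref{lem:bar} for $\theta=0$ and $\theta=\theta_0/n$ to $-2r\le i\le L+2r+2$, and place these two blocks side by side. Since $n\le2k$, their total length $N_0$ is at most $(8r+26)k$. For $N\ge N_0$, repeat the pair $\lfloor N/N_0\rfloor$ times, fill the remaining columns with the values in (ii), and copy the result to all rows. By (ii), the fields satisfy \eqref{kkt}, including at the junctions and on the boundary. Hence the resulting $u$ is $u_a(f)$.

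In each row of a block, the $2n$ pixels in (iii) have indices in $[2k+2,L-2k]$. By (i), corresponding pixels of the two blocks have the same $k$-patch, so $v$ takes the same value at both. The values of $u$ differ by $\theta_0/(2n)$. Each such pair therefore contributes at least $\theta_0^2/(8n^2)$ to $\|v-u\|_2^2$. Since $\lfloor N/N_0\rfloor\ge N/(2N_0)$, we obtain
\[
\|v-u\|_\Omega^2\ge\frac{\theta_0^2}{8nN_0}.
\]
The claim follows from $n\le2(1+ak)$.
\end{proof}

\begin{remark}
For $a=0$ and $f\in[0,1]^\Omega$, Lemma \ref{lem:w} bounds the squared distance from the usual starting point to a saddle point by $CNM$. Thus no local method can bound $\|v-u_0(f)\|_2^2$ by that squared distance times a factor $o(1/k)$ independent of the grid. The slow term in the mixed rate of \cite{VP} is unavoidable. As usual in complexity bounds, the hard image depends on $k$.
\end{remark}

\begin{remark}
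For $a=0$ the proof also gives $\|v-u_0(f)\|_\infty\ge\theta_0/4$ for every $k$. Furthermore, the bounds apply to methods whose output at $p$ is a fixed function of the position $p$ and its $k$-patch, such as exact solves on overlapping tiles. Such a method fails either on $f$ or on the image with the two blocks interchanged.
\end{remark}

The next corollary shows that any denoiser which is as easy to compute as $u_a$ is, up to a constant, at least as far from TGV.

\begin{corollary}\label{cor:bias}
Let Assumption \ref{ass} hold and $0<b\le1$. Let $T$ be any map from images to images. Suppose that for every grid, every $f\in[0,1]^\Omega$ and every $k$, some $v\in\mL_k(f)$ satisfies $\|v-T(f)\|_\Omega^2\le1/(bk^2)$. Then $\|T(f)-u_0(f)\|_\Omega^2\ge cb$ for some such $f$. In particular,
\[
ca\le\sup_{\Omega,\ f\in[0,1]^\Omega}\|u_a(f)-u_0(f)\|_\Omega^2\le Ca,\qquad 0<a\le1 .
\]
\end{corollary}
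\begin{proof}
Let $c_0\le1$ be a valid constant in Theorem \ref{thm:lower}. Take its image for $a=0$ and $k=\lceil4/(c_0b)\rceil$. Then
\[
\|T(f)-u_0(f)\|_\Omega\ge\sqrt{c_0/k}-\frac1{\sqrt b\,k}\ge\frac12\sqrt{c_0/k}\ge c_0\sqrt{b/20}.
\]
By \eqref{fista}, this applies to $T=u_a$ with $b=a/C$. The upper bound is Lemma \ref{lem:bias}.
\end{proof}

We turn to the ALM. With exact inner solves and penalties $\sigma_0,\sigma_1,\dots$, its multipliers $\xi^j$ are the proximal point iterates for the constrained dual problem \cite{Roc}, and its images are $u^j=f-\nabla^*\lambda^j$. We take $\xi^0=0$.

\begin{corollary}\label{cor:alm}
Let Assumption \ref{ass} hold and $0\le a\le1$. Fix penalties with $\Sigma=\sigma_0+\dots+\sigma_{j-1}$. Suppose that $k$ sweeps suffice to compute $u^j$ with mean squared error at most $1/\Sigma$, for all grids and all $f\in[0,1]^\Omega$. Then
\[
k\ge c\min\{\Sigma,\sqrt{\Sigma/a}\},
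\]
where the minimum is $\Sigma$ if $a=0$.
\end{corollary}
\begin{proof}
G\"uler's estimate \cite[Theorem 2.1]{Gul} gives $\mD_a(\xi^j)-\mD_a(\xi^*)\le\|\xi^*\|_2^2/(2\Sigma)$. By \eqref{gap}, the computed image $v$ satisfies $\|v-u_a(f)\|_\Omega^2\le C/\Sigma$. Theorem \ref{thm:lower} then gives $k+ak^2\ge c\Sigma$.
\end{proof}

\begin{remark}
Preconditioners for large penalties are called for in \cite{Sun}. By Corollary \ref{cor:alm}, one that costs a bounded number of sweeps cannot reduce the worst-case total of Newton and BiCGSTAB iterations below order $\sqrt\Sigma$ for $a=1$. Table 2 of \cite{Sun} shows comparable growth on a natural image. The penalty is quadrupled at each step, and the numbers of BiCGSTAB iterations are about $60$, $65$, $162$, $387$, $825$, $1358$ and $2928$.
\end{remark}

\section{The role of the contrast}\label{sec:contrast}

In this section $a=0$. Scaling $f$ and both weights by one factor scales the solution. The condition $\alpha_1<1/4$ therefore means that the range of gray values exceeds $4\alpha_1$.

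\subsection{A sharp threshold for signals}

Let $M=1$. Setting $w^2=0$ does not increase the objective, so we can work with \eqref{one}. On an interval $[i_0,i_1]$ these relations hold for $i_0\le i<i_1$, with $\lambda_{i_0-1}=\mu_{i_0-1}=0$. At the right end we have
\begin{equation}\label{end}
f_{i_1}=u_{i_1}+\lambda_{i_1-1},\qquad \mu_{i_1-1}\in\alpha_1\Sgn(-w_{i_1}).
\end{equation}
We compare a solution on $[1,N]$ with a primed solution for the restriction of $f$ to $[i_0,i_1]$. Write $\delta u=u-u'$, and similarly for the other variables. Define the flux
\[
J_i=\delta\lambda_{i-1}\delta u_i+\delta\mu_{i-1}\delta w_i,\qquad i_0\le i\le i_1 .
\]
Equations \eqref{one:a} and \eqref{one:b} give
\begin{equation}\label{flux}
J_{i+1}-J_i=(\delta u_i)^2+\delta\lambda_i\,\delta h_i+\delta\mu_i(\delta w_{i+1}-\delta w_i),
\end{equation}
and all three terms are nonnegative by \eqref{one:c}.

\begin{lemma}\label{lem:flux}
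If $\alpha_1\ge1/4$ and $0\le f\le1$, then
\[
-\frac C{i-i_0+1}\le J_i\le\frac C{i_1-i+1},\qquad i_0\le i\le i_1 .
\]
\end{lemma}
\begin{proof}
Let $\rho=3r+2$ and suppose $i_0\le i\le i_1-\rho$. Put
\[
D=J_{i+\rho}-J_i,\qquad I=\{i,\dots,i+3r\},\qquad \tau=\min_{j\in I}|\delta h_j| .
\]
We first show $\tau^2\le CD$. Assume $\tau>0$ and let $\epsilon=D/\tau$. Lemma \ref{lem:w} gives $\tau\le C$, so the claim is clear if $\epsilon\ge\alpha_1/2$.

Let $\epsilon<\alpha_1/2$. For $j\in I$, \eqref{flux} gives $|\delta\lambda_j|\le\epsilon$, and at least one of $h_j,h_j'$ is nonzero. Hence $\lambda_j$ and $\lambda_j'$ have the same sign and modulus at least $\alpha_1-\epsilon$. By \eqref{one:b} and $|\mu|\le\alpha_0$, a run of constant sign has length at most $r$. Thus $I$ contains at least four runs. Among the second and the third, let $P$ be the positive run and $Q$ the negative one. If $P=\{p,\dots,q-1\}$, then \eqref{one:a} gives
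\[
4\alpha_1\ge f_q-f_p=u_q-u_p+(\lambda_{q-1}-\lambda_q)+(\lambda_p-\lambda_{p-1})
\ge\sum_{j\in P}(h_j+w_j)+4(\alpha_1-\epsilon).
\]
So the mean of $h+w$ over $P$ is at most $4\epsilon$. In the same way, its mean over $Q$ is at least $-4\epsilon$.

For $j\in P$ we have $-\alpha_0\le\mu_j<\mu_{j-1}\le\alpha_0$, so \eqref{one:c} gives $w_j\ge w_{j\pm1}$. For $j\in Q$ we likewise get $w_j\le w_{j\pm1}$. Hence $w$ has constant values $w_P\ge w_Q$ on these adjacent runs. Since $h\le0$ on $Q$, we have $w_P\ge w_Q\ge-4\epsilon$. The mean of $h$ over $P$ is therefore at most $8\epsilon$, and the same holds for $h'$. As $h,h'\ge0$ on $P$, it follows that $\tau\le16\epsilon$, that is, $\tau^2\le16D$.

At an index $j$ attaining $\tau$, \eqref{flux} gives $|\delta u_j|,|\delta u_{j+1}|\le\sqrt D$, and hence $|\delta w_j|\le\tau+2\sqrt D$. We conclude that
\[
\min_{i\le j\le i+\rho}J_j^2\le C_1(J_{i+\rho}-J_i),
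\]
where $C_1$ depends only on the weights. By Lemma \ref{lem:w} we may also assume $|J|\le C_1$. If $J_i>0$, the numbers $x_t=J_{i+t\rho}$ thus satisfy $x_{t+1}\ge x_t(1+x_t/C_1)$. This gives $1/x_t-1/x_{t+1}\ge1/(2C_1)$, and summation proves the upper bound. The lower bound follows in the same way from $x_t=-J_{i-t\rho}$.
\end{proof}

Let $R=\lfloor k/3\rfloor$. For $z\in\Z$, let $u^{(z)}$ be the solution for the restriction of $f$ to $[z-2R,z+2R]\cap[1,N]$. The sliding window method returns
\begin{equation}\label{window}
v_i=\frac1{2R+1}\sum_{|z-i|\le R}u_i^{(z)} ,
\end{equation}
which is a fixed function of the $k$-patch at $i$.

\begin{theorem}\label{thm:signal}
Let $M=1$ and $\alpha_1\ge1/4$. For every $N$ and $f\in[0,1]^\Omega$, the signal \eqref{window} satisfies $\|v-u_0(f)\|_\Omega^2\le C/k^2$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:w} we may assume $R\ge1$. If $N\le R$, every window used is the whole interval and the error is zero. Let $N>R$ and fix a window $[i_0,i_1]$ with center $z$. If $i_0=1$, then $J_1=0$, so $J\ge0$. If $i_1=N$, then \eqref{end} gives $J_N\le-(\delta u_N)^2$, and we put $J_{N+1}=0$. Any other end of the window is at distance at least $R$ from $[z-R,z+R]$. Summing \eqref{flux} and using Lemma \ref{lem:flux}, we obtain in all cases
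\[
\sum_{1\le i\le N,\ |i-z|\le R}(\delta u_i)^2\le C/R .
\]
At most $N+2R\le3N$ windows are used. Jensen's inequality now gives $\|v-u_0(f)\|_2^2\le CN/R^2$.
\end{proof}

For signals and $\alpha_1<2\alpha_0$, Theorems \ref{thm:lower} and \ref{thm:signal} show that a $k$-local method with error $O(1/k^2)$ exists if and only if $\alpha_1\ge1/4$.

\subsection{Images of unrestricted contrast}

Estimate \eqref{fista} holds for all real images. For $a=0$ we used bounded gray values, and we now show that some such restriction is necessary. The construction uses both components of $w$, and it lets distant data change a fixed fraction of the pixels by a fixed amount. We need two elementary lemmas.

\begin{lemma}\label{lem:stab}
Let $u=f-\nabla^*\lambda$, $\|\lambda\|_\infty\le\alpha_1$ and $\|\mu\|_\infty\le\alpha_0$. For any $w$, put $h=\nabla u-w$ and define the pointwise defect
\[
g=\alpha_1|h|-\langle\lambda,h\rangle+\alpha_0|\mE w|-\langle\mu,\mE w\rangle .
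\]
If $(u^*,w^*,\lambda^*,\mu^*)$ solves \eqref{kkt} with $a=0$, then
\[
\|u-u^*\|_2^2\le\|g\|_1+\langle\mE^*\mu-\lambda,\,w-w^*\rangle .
\]
\end{lemma}
\begin{proof}
Let $h^*=\nabla u^*-w^*$. Pointwise, $\langle\lambda-\lambda^*,h-h^*\rangle\ge\langle\lambda,h\rangle-\alpha_1|h|$, and the analogous bound holds for $\mu$. The left sides sum to $-\|u-u^*\|_2^2+\langle\mE^*\mu-\lambda,w-w^*\rangle$, and the right sides sum to $-\|g\|_1$.
\end{proof}

\begin{lemma}\label{lem:cone}
Let $A$ be a symmetric positive definite $2\times2$ matrix, and let $x(\phi)$ be a $C^1$ curve on which $\langle Ax,x\rangle$ is a positive constant. Suppose $\langle d,\dot x(\phi)\rangle>0$. Then for all $\phi'>\phi$ close to $\phi$ there are $s,s'>0$ with $d=s'Ax(\phi')-sAx(\phi)$.
\end{lemma}
\begin{proof}
We have $\langle Ax,\dot x\rangle=0<\langle A\dot x,\dot x\rangle$. For $\phi'$ near $\phi$ we can therefore write
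\[
d=\beta_1\,\frac{Ax(\phi')-Ax(\phi)}{\phi'-\phi}+\beta_2\,Ax(\phi),
\]
where $\beta_1,\beta_2$ converge as $\phi'\downarrow\phi$ and $\lim\beta_1>0$. Take $s'=\beta_1/(\phi'-\phi)$ and $s=s'-\beta_2$.
\end{proof}

\begin{theorem}\label{thm:range}
Let $\alpha_1<\alpha_0$. There is $c>0$ such that for every $k$ there are a grid and an image $f\in\R^\Omega$ with
\[
\|v-u_0(f)\|_\Omega^2\ge c\qquad\text{for all }v\in\mL_k(f).
\]
\end{theorem}
\begin{proof}
We construct two approximate solutions on a vertical strip, each of period two in the row index $j$, and then stack them.

\emph{Step 1: chains and their fields.}
Let $A=\operatorname{diag}(1,2)$, $\Gamma=\{m\in\R^2:\langle Am,m\rangle=\alpha_0^2\}$ and $e_1=(1,0)$. We identify $m=(x,y)$ with the triple $(x,0,y)$. If $w$ is independent of $j$, $m\in\Gamma$ and $w_{i+1}-w_i\in[0,\infty)Am$, then $m\in\alpha_0\Sgn(\mE w)_i$.

A \emph{chain} consists of points $m_0,\dots,m_K\in\Gamma$, vectors $W_0=0,W_1,\dots,W_{K+1}$, and vectors $\ell_t^\pm$ of length $\alpha_1$ for $1\le t\le K$, such that
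\begin{gather}
W_{t+1}-W_t\in[0,\infty)Am_t,\qquad W_{K+1}\in[0,\infty)e_1,\qquad m_{t-1}-m_t=\tfrac12(\ell_t^++\ell_t^-),\label{chain}\\
|m_t-\alpha_0e_1|\le\kappa,\qquad|\ell_t^\pm\mp\alpha_1e_1|\le\kappa .\label{small}
\end{gather}
Here $\kappa>0$ is fixed below. We call $\ell_t^\pm$ \emph{marked} if it differs from $\pm\alpha_1e_1$. Each marked vector comes with a \emph{target} $G\in W_t+[0,\infty)\ell_t^\pm$.

The strip has columns $-r<i\le6K+2r+1$ and rows $j\in\Z$. For $1\le t\le K$, cell $t$ consists of columns $6t-5,\dots,6t$, which carry the signs $\varepsilon_i$ given by $(+,+,-,+,-,-)$. On this cell put $w=W_t$ and $\lambda=\alpha_1\varepsilon_ie_1$, with the following exception: in even rows, put $\lambda=\ell_t^+$ in the second column and $\lambda=\ell_t^-$ in the fifth. Pixels and columns that contain a marked vector are called marked.

Write $\lambda_{i,j}=\bar\lambda_i+(-1)^j\tilde\lambda_i$. We seek $\mu$ of the same form with $\mE^*\mu=\lambda$. Put $\bar\mu_0=m_0$ and $\bar\mu_i=\bar\mu_{i-1}-\bar\lambda_i$. By \eqref{chain}, $\bar\mu_{6t}=m_t$. The oscillating part must satisfy
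\[
\tilde\lambda_i=(\tilde\mu^1_{i-1}-\tilde\mu^1_i-2\tilde\mu^3_i,\ \ \tilde\mu^3_{i-1}-\tilde\mu^3_i-2\tilde\mu^2_i).
\]
The four entries $\tilde\mu_i^1,\tilde\mu_i^2,\tilde\mu_i^3,\tilde\mu_{i+1}^2$ affect only $(\tilde\lambda_i,\tilde\lambda_{i+1})$, through an invertible linear map. We use this for the column pairs $(2,3)$ and $(4,5)$ of each cell and set all other entries to zero. Then $\tilde\mu=O(\kappa)$, and $\tilde\mu$ vanishes in the sixth column. In the first five columns, $\mu$ is within $O(\kappa)$ of $(\alpha_0-\alpha_1)e_1$ or $(\alpha_0-2\alpha_1)e_1$. Since $\alpha_1<\alpha_0$, we can fix $\kappa$, depending only on the weights, so that $|\mu|\le\alpha_0$.

Outside the cells, put $w=W_{K+1}$ for $6K<i\le6K+r$ and $w=0$ otherwise. There we let $\mu$ be independent of $j$, set
\[
\mu_{-r}=0,\qquad \mu_{6K+r}=-\alpha_0e_1,\qquad \mu_{6K+2r}=\mu_{6K+2r+1}=0,
\]
and interpolate linearly with $\mu_0=m_0$ and $\mu_{6K}=m_K$. Put $\lambda_i=\mu_{i-1}-\mu_i$ there, so that $|\lambda_i|\le2\alpha_0/r\le\alpha_1$. On the whole strip we now have
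\begin{equation}\label{feas}
\lambda=\mE^*\mu,\qquad|\lambda|\le\alpha_1,\qquad\mu\in\alpha_0\Sgn(\mE w).
\end{equation}

\emph{Step 2: two chains with common targets.}
Let $\ell(\phi)=\alpha_1(\cos\phi,\sin\phi)$ and
\[
z=\tfrac12(\ell(\phi)-\ell(0))=\alpha_1\sin\tfrac\phi2\,\bigl(-\sin\tfrac\phi2,\cos\tfrac\phi2\bigr),\qquad
\nu=\bigl(2\cos\tfrac\phi2,\sin\tfrac\phi2\bigr).
\]
Since $\langle A\nu,z\rangle=0$, the points
\[
m_\pm(\phi)=\pm\frac z2+\Bigl(\frac{\alpha_0^2-\langle Az,z\rangle/4}{\langle A\nu,\nu\rangle}\Bigr)^{1/2}\nu
\]
lie on $\Gamma$. They are smooth near $\phi=0$, with
\[
m_\pm(\phi)=\bigl(\alpha_0,\tfrac14(\alpha_0\pm\alpha_1)\phi\bigr)+O(\phi^2).
\]
For small $\phi>0$ their second components are positive. Their derivatives are nonzero and tangent to $\Gamma$ at distinct nearby points, so they are linearly independent.

Let $K=3k+1$. For $0\le t<K$ put $m_t=m_+$ if $t$ is even and $m_t=m_-$ if $t$ is odd. For $1\le t<K$ put $(\ell_t^+,\ell_t^-)=(\ell(\phi),-\ell(0))$ if $t$ is odd, and $(\ell(0),-\ell(\phi))$ if $t$ is even. Each of these cells has one marked vector $\ell_t$, and $\dot\ell_t=2(\dot m_{t-1}-\dot m_t)$. In the last cell, if $m_{K-1}=(x,y)$, put
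\[
m_K=(x,-y),\qquad\ell_K^\pm=\bigl(\pm(\alpha_1^2-4y^2)^{1/2},\ 2y\bigr).
\]
The last relation in \eqref{chain} then holds for all $t$. Fix $\phi>0$ so small that \eqref{small} and the properties above hold for all angles in $(0,2\phi]$.

Define $d_0=0$, and define $d_t$ for $1\le t<K$ by
\[
\langle d_t,\dot m_{t-1}\rangle=3^t,\qquad\langle d_t,\dot m_t\rangle=2\cdot3^t .
\]
Then $\langle d_{t+1}-d_t,\dot m_t\rangle>0$ for $0\le t<K-1$, and $\langle-d_t,\dot\ell_t\rangle>0$ for $1\le t<K$. Since $d_{t+2}=9d_t$ for $t\ge1$, there are at most five such conditions up to scaling. Lemma \ref{lem:cone} therefore gives one angle $\phi'\in(\phi,2\phi)$, independent of $k$, such that
\[
d_{t+1}-d_t=s_t'Am_t'-s_tAm_t,\qquad-d_t=\tau_t'\ell_t'-\tau_t\ell_t
\]
with positive coefficients. Here $m_t'$ and $\ell_t'$ belong to the angle $\phi'$.

For $t<K-1$ put $W_{t+1}=W_t+s_tAm_t$ and $W'_{t+1}=W'_t+s'_tAm'_t$. Then $W_t'-W_t=d_t$, and
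\[
G_t:=W_t+\tau_t\ell_t=W_t'+\tau_t'\ell_t',\qquad1\le t<K,
\]
is a target for both chains. In the last cell take $W_K=W_{K-1}$ and use $W_K$ as both targets. Both components of $W_K$ are positive, while $Am_K$ has a positive first and a negative second component. So the ray $W_K+[0,\infty)Am_K$ meets $[0,\infty)e_1$ in a point $W_{K+1}$. We complete the primed chain in the same way. Finally, we multiply all $W_t$, $W_t'$ and all targets by a large number $S$. This preserves the chain conditions and does not change the dual fields.

\emph{Step 3: the images.}
Given a chain and a large number $T$, define $U_{i,j}=X_i$ in even rows and $U_{i,j}=X_i+Y_i$ in odd rows, as follows. In a marked column $i$ with target $G=(G^1,G^2)$, put
\[
X_{i+1}-X_i=G^1,\qquad Y_i=G^2,\qquad Y_{i+1}=\varepsilon_iT .
\]
In the other columns of the cells put $X_{i+1}-X_i=\varepsilon_iT^3$, and outside the cells put $X_{i+1}-X_i=w_i^1$. Let $X_1=0$, and let all remaining $Y_i$ vanish. Then $\nabla U=w$ outside the cells and $\nabla U=G$ at marked pixels. At every other pixel, for fixed $S$ and $T\to\infty$,
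\begin{equation}\label{large}
\nabla U-w=(\varepsilon_iT+O(1),\,O(1))\quad\text{or}\quad\nabla U-w=(\varepsilon_iT^3+O(T),\,O(T)).
\end{equation}
The two chains give images $U,U'$ that agree for $i\le18k$. Let $\chi$ be the indicator of columns $1,\dots,18k$, and put
\[
\zeta=\nabla^*\bigl(\chi(\lambda-\lambda')\bigr),\quad u=U,\quad u'=U'+\zeta,\quad f=u+\nabla^*\lambda,\quad f'=u'+\nabla^*\lambda' .
\]
Then $f=f'$ in columns $2,\dots,18k$. In the odd rows of each marked column in this range,
\begin{equation}\label{delta}
|u-u'|=|\zeta|=\Delta:=\alpha_1(\sin\phi'-\sin\phi)>0 .
\end{equation}

We estimate the defects from Lemma \ref{lem:stab}. Their parts involving $\mu$ vanish by \eqref{feas}. The field $\nabla\zeta$ is independent of $S,T$ and supported in the first $K-1$ cells. Hence both defects vanish outside the cells. At marked pixels they also vanish, except for the primed fields in cells $t<K$. There $h'=S\tau_t'\ell_t'+\nabla\zeta$, so the defect tends to zero as $S\to\infty$. At all remaining pixels, \eqref{large} gives a defect $O(1/T)$. For any $\epsilon>0$ we can thus choose first $S$ and then $T$ so that both defects are at most $\epsilon$ everywhere.

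\emph{Step 4: a finite grid.}
The strip has width $N=18k+3r+7\le(3r+25)k$. Let $M$ be a multiple of four. Define $\hat f,\hat w,\hat\lambda,\hat\mu$ by the unprimed fields in rows $1,\dots,M/2$ and by the primed fields in rows $M/2+1,\dots,M$. On this grid put $\hat u=\hat f-\nabla^*\hat\lambda$. It agrees with $u$ or $u'$, respectively, except in rows $1$, $M/2+1$ and $M$.

Outside a bounded number of rows, the defect is at most $\epsilon$ and $\mE^*\hat\mu=\hat\lambda$. All fields are bounded independently of $M$. By Lemma \ref{lem:w}, so is the field $w^*$ of an exact solution for $\hat f$. Lemma \ref{lem:stab} therefore gives
\[
\|\hat u-u_0(\hat f)\|_\Omega^2\le\epsilon+o(1)\qquad(M\to\infty).
\]
Let $i$ be the marked column of one of the cells $k+1,\dots,2k$, and let $j$ be odd with $k<j\le M/2-k$. The pixels $(i,j)$ and $(i,j+M/2)$ have the same $k$-patch of $\hat f$. By \eqref{delta}, their values of $\hat u$ differ by $\Delta$. There are $k(M/4-k)$ such pairs, so every $v\in\mL_k(\hat f)$ satisfies
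\[
\|v-\hat u\|_\Omega^2\ge\frac{k(M/4-k)\Delta^2}{2NM}\ge c_1-o(1),\qquad c_1:=\frac{\Delta^2}{8(3r+25)} .
\]
The constant $c_1$ is independent of $k$. Taking $\epsilon=c_1/9$ and $M$ large proves the theorem with $c=c_1/4$.
\end{proof}

\section{Discussion and Conclusions}\label{sec:end}

The term $\frac a2\|w\|_2^2$ changes the complexity of TGV denoising. Without it, $w$ can carry information across fine texture without loss, and the optimal mean squared error of local methods is of order $1/k$. With it, the error is of order $1/(ak^2)$ once $k\ge1/a$. The price is a worst-case squared bias of order $a$, which no other modification of the model can improve at the same speed. For unrestricted contrast, the term decides whether uniform convergence is possible at all.

These are worst-case statements over all grids. They do not describe the asymptotic rate on one fixed image, and the gray values in Theorem \ref{thm:range} grow at least exponentially with $k$. Theorem \ref{thm:signal} is proved only for signals. The optimal rate for two-dimensional images of small contrast remains open, as does the expected rate under random noise.

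\end{document}
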